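# THE LABEL PRICE OF A POISONED EDGE: INFORMATION AND COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labels can identify what an edge attack erased even when no efficient learner can use them. We determine both the information limit and the computational limit, up to constant factors. A known depth-$L$ teacher labels a bounded-degree graph on $N$ vertices, an attacker completes $B$ designated edges, and $m$ random labels are revealed. One edge reaches on the order of $Q_L$ vertices; put $\mu=mQ_L/N$. The worst-case risk over all graphs has order $\min\{1,B\Pi/m\}$, where the price $\Pi$ of an edge takes three values. For unrestricted learners it is $\min\{1,\mu\}$, for every message-passing teacher. For polynomial-time learners and linear teachers it is $\log(1+\mu)$. If the teacher has a scalar nonlinear head, the polynomial-time price is $\mu$, so ignoring the labels is optimal up to a constant. All upper bounds are unconditional. The two computational lower bounds assume a local pseudorandom generator of polynomial stretch, and they allow unlimited preprocessing of the poisoned graph. We also determine the information law when the attacked edges are not designated.

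## 1 INTRODUCTION

A poisoned edge hides one bit about the clean graph, and a deep network can spread the effect of that bit over exponentially many vertices. Counting bits suggests that the edge should cost about one label. Counting affected vertices suggests that it could cost exponentially many. Which count is right depends on the teacher and on the learner's running time.

Anonymous (2026) separates *coverage*, the information carried by sampled labels, from *transfer*, a trained model's use of that information. That paper proves the coverage law $\min\{1,BQ_L/N,B/m\}$ on a family of disjoint trees, given enough feature coordinates. On a second family it shows that particular one-hop training procedures fail to transfer, and it repairs the linear case with a preconditioner. Two questions remain. Does the coverage law hold on every graph? Can some choice of architecture and optimizer always attain it?

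For attacks that complete designated edges, we answer the first question positively. Under a standard cryptographic assumption we answer the second negatively, and we find the laws that efficient learners obey instead. In the coverage-limited regime of Corollary 4.2, the risks are as follows.

| Learner | Teacher | Order of worst-case risk |
|---|---|---|
| Unrestricted | Any message passing | $B/m$ |
| Polynomial time | Linear | $\min\{1,BL/m\}$ |
| Polynomial time | Linear with a scalar head | $1$ |

Our main contributions are as follows.

- **An optimal efficient defense for linear teachers.** One convex program pays $O(\log(1+\mu))$ labels per edge on every graph (Section 5).
- **A matching computational lower bound.** Averaging on an unweighted graph can send $\Omega(L)$ separate signals through one edge. The extra depth factor is therefore necessary, even for a known linear teacher with scalar features (Section 6).
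- **Complete failure of efficient transfer.** With a scalar head, labeling half the graph improves on the label-free predictor by at most a constant factor. This also holds for teacher-preserving attacks (Sections 6–7).
- **An information law for arbitrary additions.** When any edge may have been added, the unrestricted price rises to $\min\{\mu,L\}$ (Section 7).

## 2 RELATED WORK

**Structural attacks and graph learning theory.** Graph attacks are studied by Zügner et al. (2018), and certificates against label and structure poisoning by Gosch et al. (2026). Bressan et al. (2026) study active learning on corrupted graphs. Ghasemi & Pishro-Nik (2026) prove statistical lower bounds for graph neural networks. The closest work is Anonymous (2026), from which we take the sampling protocol, the completion attack and the capacity $Q_L$. The lower bound in Theorem 4.1(i) is its bridge-tree argument. Its matching upper bound needs observable constant-label blocks, and its training bound concerns specified optimizers. Our upper bounds cover every bounded-degree graph, and our computational bounds cover every efficient learner.

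**Computational sample complexity.** Cryptographic hardness of learning is classical (Kearns & Valiant, 1994). Decatur et al. (1999), Servedio (2000) and Daniely et al. (2013) show that efficiency can require extra examples. Buhai et al. (2024) and Kelner et al. (2024) give evidence for a quadratic gap in sparse regression. Bubeck et al. (2019) study computational barriers to test-time robustness. Daniely & Vardi (2021) derive hardness of learning from local generators, the tool used here. In our setting the predictor is fully known and only edges are hidden. Matching upper and lower bounds require embedding the generator without wasting depth or leaking its seed through other vertices' labels.

**Ingredients.** The upper bounds use Occam's razor (Blumer et al., 1987), the leave-one-out argument for support vectors (Vapnik & Chervonenkis, 1974), and one-inclusion prediction (Haussler et al., 1994). The linear construction uses frequency-division multiplexing. Obtaining many products from one polynomial product is familiar from packed secret sharing (Franklin & Yung, 1992). Childs (2009) builds frequency filters from bounded-degree graphs for quantum walks. Our walk is a diffusion with nonnegative weights, observed at a single time.

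## 3 TRANSDUCTIVE COMPLETION MODEL

**Protocol and risk.** Fix $\Delta\ge3$, and let $B,L\ge1$ and $1\le m\le N/2$. An *instance* consists of a released simple graph $G$ on $N$ vertices with degree at most $\Delta$, rational features, a teacher, and a set $F$ of at most $B$ designated edges of $G$.

A *world* is a subset $T\subseteq F$. Its clean graph is $G-T$, and its targets $Y^T\in\{0,1\}^N$ are the teacher's outputs on $G-T$. The attacker adds every missing designated edge, so all worlds release $G$.

The learner receives the instance and the targets on a uniform $m$-subset $S$. Its risk is the expected fraction of errors outside $S$. The minimax risk is taken over instances and worlds. Since the teacher is known, the clean graph would give zero risk without labels. All risk is caused by the attack.

**Depth-$L$ teachers.** For a graph with adjacency matrix $A$ and degree matrix $D$, let $P=(D+I)^{-1}(A+I)$. We consider three nested classes.

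- A *linear* teacher outputs $\mathbf 1\{(P^Lx)_v>0\}$, where $x\in\mathbb Q^N$. This includes vector features with a known readout, through $x=Xw$. We call $(P^Lx)_v$ the *score* of $v$.
- A *scalar-head* teacher outputs $\mathbf 1\{\psi((P^Lx)_v)>0\}$, where $\psi:\mathbb R\to\mathbb R$ is a one-hidden-layer ReLU network.
- A *message-passing* teacher runs $L$ rounds of arbitrary updates from the states of a vertex and its neighbors. In statements about running time, it is given as a circuit.

Put

$$Q=Q_L=1+\sum_{t=0}^{L-1}(\Delta-1)^t\le(\Delta-1)^L,\qquad \mu=\frac{mQ}{N}.$$

An edge affects only vertices within distance $L-1$ of its endpoints, and there are fewer than $2Q$ of these.

**Computational assumption.** We use the following standard assumption. Its main candidate is due to Goldreich (2000); see also Applebaum (2013) and Jain et al. (2021).

**Assumption 3.1** (Local generator)**.** *For some constants $\kappa_0$ and $\epsilon>0$, there are maps $\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\epsilon}\rceil}$ in which each output depends on at most $\kappa_0$ inputs, and whose value on a uniform seed is distinguished from uniform with advantage $o(1)$ by every polynomial-size circuit family.*

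Fix $0<\delta\le1/2$ and put $n=\lceil N^{\delta/2}\rceil$. A constant number of self-compositions gives any polynomial stretch with constant locality, by a hybrid argument. Pad the locality to a power of two $\kappa\ge2$. Keep $N$ outputs that use the most frequent predicate, and complement them if necessary. This gives

$$y_i(s)=\varphi(s_{i(1)},\dots,s_{i(\kappa)}),\qquad i\in[N],\qquad \varphi(0,\dots,0)=0. \tag{1}$$

Every prefix of $y(s)$ is pseudorandom for circuits of size polynomial in $N$. The constant $\kappa$ depends only on $\delta$ and the generator.

**Efficient risk.** We say that the *efficient risk has order $r$* when both of the following hold.

- A polynomial-time algorithm has risk $O(r)$ on every instance and world.
- For every polynomial size bound and all large $N$, there is an instance of polynomial description length on which every randomized circuit of that size has risk $\Omega(r)$ in some world.

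The circuit may depend arbitrarily on the instance. The lower bounds therefore cover any architecture, rewiring or preconditioner chosen from the released graph, provided that training and prediction then take polynomial time.

## 4 INFORMATION AND COMPUTATION LAWS

**Theorem 4.1** (The price of an edge)**.** ***(i) Information.*** *For each of the three teacher classes, the minimax risk has order*

$$\boxed{\min\Big\{1,\ \frac Bm\min\{1,\mu\}\Big\}.} \tag{2}$$

*For the next two parts, suppose that Assumption 3.1 holds, $B\ge N^\delta$ and $L\le\sqrt N$.*

***(ii) Linear teachers.*** *If $BL^{\kappa+4}\le N$, the efficient risk has order*

$$\boxed{\min\Big\{1,\ \frac Bm\log(1+\mu)\Big\}.} \tag{3}$$

***(iii) Nonlinear teachers.*** *For scalar-head teachers, and for message-passing teachers, the efficient risk has order*

$$\boxed{\min\Big\{1,\ \frac Bm\,\mu\Big\}=\min\Big\{1,\frac{BQ}{N}\Big\}.} \tag{4}$$

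*The upper bounds need neither the assumption nor the added parameter restrictions. The constants in (i) are absolute. Those in (ii) and (iii) depend only on $\Delta$, $\delta$ and the generator.*

**Corollary 4.2** (Coverage-limited regime)**.** *Under the hypotheses of (ii), suppose also that $N\le B\sqrt Q$ and $m\ge B$. The three risks have orders $B/m$, $\min\{1,BL/m\}$ and $1$.*

Indeed, in this regime $\sqrt Q\le\mu\le Q$, and $\log Q\asymp L$. The corollary applies at every sufficiently large constant depth, with $B$ proportional to $N$.

Some complexity assumption is unavoidable. If $\mathsf P=\mathsf{NP}$, a world consistent with the observed labels can be found efficiently, and the proof below then gives (2) in polynomial time.

## 5 WHEN IDENTIFIED LABELS CAN BE TRANSFERRED

### 5.1 THE INFORMATION REFERENCE

The prediction $Y^\varnothing$ is wrong on fewer than $2BQ$ vertices. A uniform test vertex is uniform on the whole graph, so this label-free rule has risk at most $2BQ/N$. This proves the upper bound in (4), and those in (2) and (3) when $\mu\le1$.

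Next choose any world consistent with the observed labels. A fixed labeling that is wrong on a fraction $\tau$ of all vertices survives with probability at most $e^{-m\tau}$. There are at most $2^B$ worlds. Integrating the union bound, and using $N-m\ge N/2$, gives risk at most $2(B\ln2+1)/m$. This completes the upper bound in (2).

For the lower bound, use the bridge trees of Anonymous (2026). Let

$$q=\min\{Q-1,\lfloor N/(2m)\rfloor\},\qquad K=\min\{B,\lfloor N/(q+1)\rfloor\}.$$

Take $K$ rooted trees, each with $q$ vertices, depth at most $L-1$, and at most $\Delta-1$ children per vertex. Join each root by a designated edge to its own vertex of feature one. All other features are zero, and remaining vertices are isolated.

The linear teacher labels a tree one exactly when its designated edge is present. Give these edges independent fair states. Each tree is missed by $S$ with probability at least $1/2$, and its label is then a fair bit given the observations. The risk is at least $Kq/(4N)$, which has order (2). This proves Theorem 4.1(i). ∎

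### 5.2 AN EFFICIENT DEFENSE FOR LINEAR TEACHERS

The defense treats the message entering at each attacked endpoint, in each round, as a free parameter. Let $P$ be the released operator and $U$ the set of endpoints of $F$. Give each vertex the feature vector

$$\Phi(v)=\Big((P^Lx)_v,\ \big((P^j)_{vu}\big)_{0\le j<L,\ u\in U}\Big).$$

Let $z(S)$ be the vector of least Euclidean norm that satisfies, for all $v\in S$,

$$\langle\Phi(v),z\rangle\ge1\ \text{ if }Y_v=1,\qquad \langle\Phi(v),z\rangle\le0\ \text{ if }Y_v=0.$$

Predict $\mathbf 1\{\langle\Phi(v),z(S)\rangle>0\}$. This rational convex quadratic program is solvable in polynomial time (Kozlov et al., 1980).

**Proposition 5.1** (Logarithmic price)**.** *For every linear instance, every world and every integer $r\ge0$, this rule has risk at most*

$$\frac{1+2Br+4B\mu\,2^{-r}}{m+1}.$$

*Proof.* Let $P_T$ be the clean operator. Telescoping gives

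$$P_T^Lx=P^Lx+\sum_{j=0}^{L-1}P^j(P_T-P)P_T^{L-1-j}x.$$

The rows of $P_T-P$ vanish outside $U$. The clean score is therefore a linear function of $\Phi(v)$. After rescaling its coefficients, all constraints are satisfied.

Generate $S$ and the test vertex by choosing a uniform $(m+1)$-set $S'$ and removing a uniform element. By the optimality conditions, $z(S')$ is a nonnegative combination of signed vectors $\Phi(v)$ whose constraints are tight. By Carathéodory's theorem, we may take these vectors linearly independent. Removing any other vertex leaves the optimality conditions intact, so that vertex is predicted correctly. The risk is thus at most $\mathbb E[\operatorname{rank}\Phi_{S'}]/(m+1)$.

The first column and the columns with $j\ge L-r$ contribute rank at most $1+2Br$. All other columns are supported within distance $L-r-1$ of $U$, on at most $2BQ2^{-r}$ vertices. Their rank is at most the number of such vertices in $S'$, whose expectation is at most $4B\mu2^{-r}$. ∎

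For $\mu\ge1$, the choice $r=\lceil\log_2\mu\rceil$ proves the upper bound in (3). If the readout $w\in\mathbb R^d$ is unknown, replace the first column by the $d$ columns of $P^LX$. The leading $1$ in the bound then becomes $d$.

## 6 WHEN NO EFFICIENT LEARNER TRANSFERS

Say that an instance *displays* a map $y:\{0,1\}^n\to\{0,1\}^M$ with block size $q$ if it has disjoint $q$-sets $C_1,\dots,C_M$ and worlds $T(s)$ such that

$$Y^{T(s)}_v=y_i(s)\ \text{ for }v\in C_i,\qquad Y^{T(s)}_v=0\ \text{ for every other }v.$$

The second requirement is needed because the learner also samples the vertices that carry out the computation.

**Lemma 6.1.** *Suppose an instance displays the first $M$ outputs of (1), and $mq\le N/2$. For large $N$, every polynomial-size learner has risk at least $Mq/(5N)$ in some world.*

*Proof.* Given a string $y\in\{0,1\}^M$, label $C_i$ by $y_i$ and all other vertices by zero. Sample $S$ and run the learner. Choose a uniform $i$ and a uniform $v\in C_i$. Accept if $S$ misses $C_i$ and the prediction at $v$ differs from $y_i$.

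For uniform $y$, the acceptance probability is at least $1/4$. For $y=y(s)$ with uniform $s$, it is therefore at least $1/4-o(1)$. So the expected number of test errors, averaged over the worlds $T(s)$, is at least $Mq/5$. ∎

The next two propositions are unconditional. In both, $y$ is any map of the form (1) with $M$ outputs. The designated edges form a matching, and the features are scalars with $O(L^2)$ bits. Isolated vertices can be added to reach any larger population.

**Proposition 6.2** (Exponentially many outputs per edge)**.** *Let $L\ge\kappa+3$, $1\le h\le L-\log_2\kappa-2$ and $D=(\Delta-1)^h$. Put $b=\kappa(n+M/D)$. A scalar-head instance displays $y$ with block size one, using at most $b$ designated edges and $b(2D+L+4)+\kappa M$ vertices.*

*Proof sketch.* Each designated edge broadcasts a seed bit through a tree. Each output receives $\kappa$ bits as the binary digits of its score, and the head applies $\varphi$. Large negative features, placed just beyond the reach of the outputs, force all other labels to zero. Appendix A gives the complete proof.

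**Proposition 6.3** (Linearly many outputs per edge)**.** *There is a constant $C_1=C_1(\kappa)\ge1$ with the following property. If $J\ge1$, $h\ge0$ and $L\ge h+C_1J$, then a linear instance displays $y$ with block size $q=(\Delta-1)^h$. It uses at most $\kappa(2n+2^\kappa M/J)$ designated edges and $C_1(n+M)J^{\kappa+2}L+2Mq$ vertices.*

*Proof sketch.* A signal passing through $\kappa$ designated edges in series computes a conjunction. Each edge must serve $J$ conjunctions, whose signals mix there. We give these conjunctions different frequencies and separate them again with bundles of paths of different lengths. The diffusion probability along a route depends only on the route's total length, so bundles in series multiply like polynomials. Polynomials of degree $O(J)$ separate all the frequencies. Appendix B gives the complete proof.

**Lower bounds in Theorem 4.1(ii)–(iii).** If $m\le B$, or if $\mu$ is bounded by a constant, the three laws have the same order and part (i) applies. So assume that $m>B$ and that $\mu$, and hence $L$, exceeds a large constant. Let $c>0$ be a small constant, and recall that $n=o(B)$.

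For (iii), choose the largest $h$ with $h\le L-\log_2\kappa-2$ and $D=(\Delta-1)^h\le N^{1-\delta}$. Then $D\asymp\min\{Q,N^{1-\delta}\}$, so $L=O(D)$. Put

$$M=\lfloor c\min\{BD,N\}\rfloor\asymp\min\{BQ,N\}.$$

Proposition 6.2 uses at most $\kappa n+\kappa cB\le B$ designated edges. It uses $O(nD+M)\le N$ vertices, since $nD=o(N)$. Lemma 6.1 gives (4).

For (ii), choose the largest $h\ge0$ with $q=(\Delta-1)^h\le N/(2m)$. Since $Q\le(\Delta-1)^L$, we have $L-h\ge\log_{\Delta-1}\mu$. Put

$$J=\lfloor(L-h)/C_1\rfloor=\Omega(\log\mu),\qquad M=\lfloor c\min\{BJ,N/q\}\rfloor.$$

Here $M\to\infty$, because $N/q\ge2m>B$. Proposition 6.3 uses at most $2\kappa n+\kappa2^\kappa cB\le B$ designated edges. As $J\le L$, it uses at most

$$(C_1c+o(1))BL^{\kappa+4}+2cN\le N$$

vertices. Lemma 6.1 gives risk $\Omega(\min\{BJq/N,1\})$. Since $q\asymp N/m$, this proves (3). ∎

## 7 TEACHER-PRESERVING AND UNDESIGNATED ATTACKS

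**Preserving the teacher.** Anonymous (2026) lets the readout depend on the world, and requires it to realize the targets both before and after the attack. The strongest separation survives this requirement.

**Corollary 7.1.** *The lower bound (4) holds on a family of scalar-head teachers with $B+1$ features and an unknown readout. In each world, one teacher realizes the targets on both graphs, and the clean graph determines the targets. The unrestricted risk on this family is $O(B/m)$.*

Appendix A.3 gives the proof.

**Arbitrary additions.** Now remove $F$ from the instance, and let $T$ be any set of at most $B$ edges of $G$. The efficient law (4) is unchanged: the label-free rule does not use $F$, and the earlier hard worlds remain available. The information law does change, because the location of an edge can carry information.

**Theorem 7.2** (Undesignated additions)**.** *There is an absolute constant $c_0>0$ such that, if $BQ\le N$ and $m\le c_0N$, the minimax risk for message-passing teachers has order*

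$$\boxed{\frac Bm\min\{\mu,L\}.}$$

*The constants depend only on $\Delta$.*

Appendix C gives the proof.

## 8 DISCUSSION AND LIMITATIONS

The coverage law describes the information available after designated-edge completion on every bounded-degree graph. Under Assumption 3.1, no optimizer attains it in general. For linear teachers the necessary loss is logarithmic in $\mu$, and a convex program incurs no more. With a scalar head, the worst-case benefit of labels disappears.

The laws concern the worst graph. The hard instances are constructed, and their margins are exponentially small relative to their largest features. We make no claim about how often they occur in practice. The lower bound in (3) needs the size condition $BL^{\kappa+4}\le N$. We do not determine the efficient risk for linear teachers under undesignated additions.

## A SCREENING AND THE SCALAR-HEAD CONSTRUCTION

### A.1 SCREENING INTERNAL VERTICES

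Write $O=\bigcup_iC_i$ for the set of output vertices.

**Lemma A.1.** *Let $Z$ be the set of vertices at distance more than $L$ from $O$ in $G$. Give every vertex of $Z$ the feature*

$$-(\Delta+1)^L\Big(1+\max_{v\notin Z}|x_v|\Big).$$

*In every world $T$, the scores on $O$ are unaffected. Every vertex within distance $L$ of $Z$ in $G-T$ has score at most $-1$.*

*Proof.* A score is the expected feature at the end of an $L$-step lazy walk. No such walk from $O$ reaches $Z$. From a vertex within distance $L$ of $Z$, the walk can follow a shortest path and then wait. It therefore ends in $Z$ with probability at least $(\Delta+1)^{-L}$. ∎

Isolated padding vertices belong to $Z$.

### A.2 PROOF OF PROPOSITION 6.2

Vertices have levels $-1,\dots,L$, and every edge joins consecutive levels. A *broadcaster* has a junction at level $1$, with three attachments:

- a designated edge to a payload at level $0$;
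- a path of two edges ending at level $-1$;
- a path of at least one edge to the root of a complete $(\Delta-1)$-ary tree of depth $h$, whose $D$ leaves lie at level $L-\log_2\kappa$.

For each position $j\in[\kappa]$ and seed index $a\in[n]$, split the outputs $i$ with $i(j)=a$ into as few groups of size at most $D$ as possible. Give each group a broadcaster, and each member its own leaf. There are at most $b$ broadcasters. In world $T(s)$, the designated edge of such a broadcaster is present exactly when $s_a=1$.

For each $i$, build a complete binary tree on its $\kappa$ assigned leaves. Its root, at level $L$, is the single vertex of $C_i$. All degrees are at most $\Delta$, and the vertex count is as stated.

An $L$-step walk from an output to a payload must descend at every step. There is one such walk for each of the output's $\kappa$ broadcasters whose designated edge is present. These walks meet the same sequence of degrees, so they have a common probability $\omega\le2^{-L}$. Give each payload for position $j$ the feature $2^{j-1}/\omega$, and give other vertices feature zero. The score on $C_i$ is then

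$$\sum_{j=1}^\kappa2^{j-1}s_{i(j)}.$$

Apply Lemma A.1. Level $-1$ lies in $Z$, and no payload does. Every non-output vertex, apart from an isolated payload, is within distance $L$ of level $-1$ in the clean graph. Its score is at most $-1$. An isolated payload has score at least $2^L\ge2^\kappa$.

Let $\psi$ be piecewise linear, equal to $2\varphi(a)-1$ at $\sum_j2^{j-1}a_j$ for each $a\in\{0,1\}^\kappa$, and equal to $-1$ outside $(-1,2^\kappa)$. It needs at most $2^\kappa+2$ ReLU units. The resulting instance displays $y$. ∎

### A.3 PROOF OF COROLLARY 7.1

Put each payload's feature in its own coordinate, and put the screening features in one further coordinate. In world $T(s)$, let the readout be zero on the payloads whose edges are absent, and one on all other coordinates.

Output scores are unchanged on the clean graph. They take the same values on $G$, since an added edge connects only a payload whose coefficient is zero. On $G$, every other vertex is screened. On the clean graph the only unscreened non-outputs are isolated payloads. These now have score zero, and $\psi(0)=-1$ by (1).

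The same teacher thus gives the same labels on both graphs, and Lemma 6.1 applies as before. The states of the designated edges determine the labeling. There are at most $2^B$ labelings, so the bound $O(B/m)$ from Section 5.1 holds. ∎

## B THE LINEAR CONSTRUCTION

This appendix proves Proposition 6.3. Constants depend only on $\kappa$, except in bit lengths.

### B.1 PARAMETERS AND FILTERS

Put

$$p=2\kappa J+1,\qquad W=8(4J)^\kappa,\qquad \sigma=\kappa(p-1),\qquad \Lambda=3\sigma.$$

Let $g$ be the least integer with $2^g>2^{\kappa+1}JWp$, so that $2^g=O(J^{\kappa+2})$. Define

$$H=L-\sigma-\Lambda-\kappa(\Lambda+2g+1).$$

Each of $p,\sigma,\Lambda,g$ is $O(J)$. For $C_1$ large enough, the hypothesis $L\ge h+C_1J$ gives

$$H\ge h+2g+\Lambda+p+1. \tag{5}$$

For each *color* $c\in\{1,\dots,\kappa J\}$, define

$$n_{c,t}=\big\lceil W(1+\cos(2\pi ct/p))\big\rceil,\qquad f_c(z)=\frac{2}{Wp}\sum_{t=0}^{p-1}n_{c,t}z^t.$$

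Then $0\le n_{c,t}\le2W=n_{c,0}$. Let $\xi=e^{2\pi\mathrm i/p}$. For any two colors $c,c'$, neither $c'$ nor $c+c'$ is divisible by $p$. Without the ceilings, orthogonality of characters would give $f_c(\xi^{c'})=\mathbf 1\{c=c'\}$. Each ceiling changes a coefficient by less than one, so

$$\big|f_c(\xi^{c'})-\mathbf 1\{c=c'\}\big|\le2/W. \tag{6}$$

### B.2 THE GRAPH

A *fan* is a complete binary tree of depth $g$, and its leaves are *ports*. There are two kinds of *hub*.

- An *output hub* is a fan whose root is joined, by a path of $H-g-h$ edges, to the root of a complete $(\Delta-1)$-ary tree of depth $h$. There is one for each $i\in[M]$. The $q$ leaves of the latter tree form $C_i$, and they are at distance $H$ from the ports.
- A *gate* consists of a near fan and a far fan, whose roots are joined by a designated edge. It is *open* when that edge is in the clean graph.

**Wires.** A *wire* is a pair $w=(i,a)$ with $i\in[M]$ and $a\in\{0,1\}^\kappa$. Its sign is $\varepsilon_w=2\varphi(a)-1$. Its $j$th literal is the condition $s_{i(j)}=a_j$.

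For each layer $j\in[\kappa]$, split the wires having a given $j$th literal into as few groups of size at most $J$ as possible. Give each group a gate, which is open in world $T(s)$ exactly when the literal holds. There are at most $\kappa(2n+2^\kappa M/J)$ gates. For each $i$, exactly one wire $(i,a)$ has all its gates open, and its sign is $2y_i(s)-1$.

A wire shares gates with at most $\kappa(J-1)$ others. Color the wires greedily with $\kappa J$ colors, so that wires sharing a gate have different colors.

**Bundles.** A wire of color $c$ receives $\kappa$ *bundles*. The first joins its output fan to the near fan of its first gate. For $j\ge2$, the $j$th joins the far fan of its gate in layer $j-1$ to the near fan of its gate in layer $j$.

For each $0\le t<p$, a bundle contains $n_{c,t}$ paths of $\Lambda+t$ edges, called *lines*. Each line has its own two ports and its own interior vertices. A fan serves at most $\max\{J,2^\kappa\}$ bundles, each with at most $2Wp$ lines. By the choice of $g$, every fan has a port left over.

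**Tails and sources.** Attach a pendant path of $L+1$ edges, called a *tail*, to every remaining port. For each wire $w$, reserve one tail of the far fan of its last gate as its *source*. For $0\le t\le\sigma$, the source vertex at distance $\Lambda+t$ from the port is a *signal vertex*, with a feature $x_{w,t}$ chosen below. All other features are zero until screening.

All degrees are at most $\Delta$. There are $O(n+M)$ fans, each accounting for $O(2^gL)$ vertices. Each output tree has at most $2q$ vertices. This gives the stated size bound.

### B.3 DIFFUSION DEPENDS ONLY ON TOTAL LENGTH

Fix a world and an output vertex $v$. Lift the clean graph and its features to the universal covering tree, whose vertices are the nonbacktracking paths from $v$. The lazy walk on this tree projects to the lazy walk on the graph. Hence the score of $v$ is

$$\sum_\gamma \Pr(\gamma)\,x_{\mathrm{end}(\gamma)}, \tag{7}$$

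where $\gamma$ ranges over nonbacktracking paths of length at most $L$, and $\Pr(\gamma)$ is the probability that the lifted walk is at $\gamma$ at time $L$.

To reach a signal vertex, a path must leave the output hub, cross a line and an open gate in each layer, and travel at least $\Lambda$ edges along a source. This takes at least

$$H+\kappa(\Lambda+2g+1)+\Lambda=L-\sigma$$

edges. A path that also crosses some line towards the outputs has length at least $L-\sigma+\Lambda>L$. Hubs are trees and tails are dead ends. Every contributing path is therefore *direct*: it crosses exactly one line and one open gate in each layer, and then ends at a signal vertex.

**Lemma B.1.** *There are numbers $\beta_r\in[0,1]$, independent of $v$ and of the world, such that every direct path of length $L-\sigma+r$ has $\Pr(\gamma)=\beta_r$. Moreover, $\beta_r=0$ for $r>\sigma$, and $\beta_\sigma\ge(\Delta+1)^{-L}$.*

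*Proof.* Let $v_0,\dots,v_\ell$ be the lift of a direct path. A walk on a tree must visit these vertices in order before reaching $v_\ell$. Splitting at the successive first visits shows that $\Pr(\gamma)$ is the coefficient of $z^L$ in

$$z^\ell\prod_{k=0}^{\ell}a_k(z).$$

For $k<\ell$, the series $za_k(z)$ is the generating function of the first-passage time from $v_k$ to $v_{k+1}$. The series $a_\ell(z)$ is the generating function of the return probabilities at $v_\ell$.

Since $\ell\ge L-\sigma$, only the coefficients of each $a_k$ up to degree $\sigma$ matter. They are determined by the ball of radius $\sigma$ around $v_k$, with the next edge marked when $k<\ell$.

Suppose first that $v_k$ is within distance $\sigma$ of a hub. Since $\Lambda>2\sigma$, its ball meets only that hub and the degree-two vertices on the paths attached to its ports. Every port has such a path, and every gate on $\gamma$ is open. The automorphisms of a hub act transitively on the possible pairs of entry and exit vertices. Hub by hub, these factors therefore agree for all direct paths, up to degree $\sigma$. Their number is also fixed.

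Every other $v_k$ has a ball consisting of degree-two vertices. This includes $v_\ell$, because a signal vertex is more than $\sigma$ edges from both ends of its tail. Up to degree $\sigma$, each such vertex other than $v_\ell$ contributes the same first-passage factor, that of the lazy walk on $\mathbb Z$. The vertex $v_\ell$ contributes the return series on $\mathbb Z$.

The product up to degree $\sigma$ thus depends only on $\ell$. A path longer than $L$ has probability zero. A path of length exactly $L$ has probability at least $(\Delta+1)^{-L}$. ∎

### B.4 TUNING THE SOURCES

For a wire $w$ of color $c$, choose its features to solve

$$\sum_{t=0}^{\sigma}x_{w,t}\,\beta_{t+r}=\varepsilon_w\Big(\frac2{Wp}\Big)^{\kappa}\cos(2\pi cr/p),\qquad r=0,\dots,\sigma. \tag{8}$$

Read in the order $r=\sigma,\sigma-1,\dots,0$, this system is triangular with diagonal $\beta_\sigma>0$. Its solution does not depend on the world. Back substitution gives $|x_{w,t}|\le(1+(\Delta+1)^L)^{\sigma+1}$.

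Let $v\in C_i$. A *route* is a sequence of $\kappa$ bundles that starts at the hub of $v$ and passes through open gates, followed by a source at the last gate. There are at most $2^\kappa J^\kappa$ routes. A direct path consists of a route, one line from each of its bundles, and a signal vertex of its source.

Consider a route whose bundles have colors $c_1,\dots,c_\kappa$, and whose source belongs to a wire $w$ of color $c$. By Lemma B.1, its contribution to (7) is

$$\sum_{t_1,\dots,t_\kappa}\Big(\prod_{j=1}^\kappa n_{c_j,t_j}\Big)\sum_{t=0}^\sigma x_{w,t}\,\beta_{t+t_1+\dots+t_\kappa}.$$

Since $t_1+\dots+t_\kappa\le\sigma$, equation (8) turns this into

$$\varepsilon_w\operatorname{Re}\prod_{j=1}^\kappa f_{c_j}(\xi^c).$$

By (6), this differs from $\varepsilon_w\mathbf 1\{c_1=\dots=c_\kappa=c\}$ by at most $2^\kappa\cdot2/W$. The total error over all routes is at most $(4J)^\kappa\cdot2/W=1/4$.

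Wires at a common gate have different colors. A route with $c_1=\dots=c_\kappa=c$ therefore follows a single wire of output $i$. Exactly one such wire is open. The score of $v$ is thus within $1/4$ of $2y_i(s)-1$.

Round every feature to the nearest multiple of $1/4$. The features now have $O(L^2)$ bits. Since propagation is stochastic, scores move by at most $1/8$. The label on $C_i$ is $y_i(s)$.

### B.5 ALL OTHER LABELS ARE ZERO

Apply Lemma A.1. Since $n_{c,0}>0$, each signal vertex is within distance $L$ of an output in $G$. No signal vertex lies in $Z$, so its feature is kept.

Every port is at distance at least $H$ from $O$. On any tail, the vertex at distance $L+1-H$ from the port therefore lies in $Z$. It follows that every vertex within distance $H-1$ of a port with a tail, in $G-F$, is within distance $L$ of $Z$ in every world.

Each fan has such a port. By (5), this accounts for all vertices of fans and lines. It also accounts for the remaining non-output vertices of each output hub, which are within distance $H-1$ of its ports. Finally, every other vertex of a tail is within distance $L$ of the tail's far end, which lies in $Z$.

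Every non-output vertex thus has negative score in every world, and the instance displays $y$. ∎

## C PROOF OF THEOREM 7.2

**Upper bound.** The label-free rule has risk at most $2B\mu/m$. For the other bound, suppose that the labelings $\{Y^T:|T|\le B\}$ shatter $s$ vertices. Some world differs from $Y^\varnothing$ on all of them, so $s\le2BQ$.

Each label depends on at most $\Delta Q$ edges. At most $2\Delta BQ^2$ edges therefore affect the shattered set, and

$$2^s\le\sum_{j\le B}\binom{2\Delta BQ^2}{j}\le(2e\Delta Q^2)^B.$$

The VC dimension is thus $O(BL)$. On any $m+1$ points, the one-inclusion rule makes at most as many leave-one-out errors as the VC dimension (Haussler et al., 1994). Its risk is $O(BL/m)$.

**Lower bound.** If $\min\{\mu,L\}$ is bounded by a constant, Theorem 4.1(i) suffices. Assume that it is large.

In the $\Delta$-regular configuration model on $\nu$ vertices, the distance between two uniform vertices, minus $\log_{\Delta-1}\nu$, is tight as $\nu\to\infty$ (van der Hofstad et al., 2005). Removing loops and repeated edges preserves distances. So there is a simple graph $\Gamma$ of degree at most $\Delta$, on $\nu\le Q$ vertices with $\nu\asymp Q$, in which at least half of the ordered pairs are within distance $L-1$.

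At least a third of its vertices have $\nu/4$ or more vertices within that distance. For an edge $e$, let $V_e$ be the set of vertices within distance $L-1$ of its endpoints. At least $\nu/6$ edges have $|V_e|\ge\nu/4$.

Put $k=\lfloor c\min\{\mu,L\}\rfloor\ge1$ and $t=kN/(4m)$. For a small constant $c$, we have $t\le\nu$ and $2^{k+1}\le\nu/6$. Choose $2^{k+1}$ of the edges above as candidates.

Put each vertex in a set $A$ independently with probability $t/\nu$. For each candidate $e$, let $R_e$ consist of independent fair bits on $A\cap V_e$ and zeros elsewhere. For $e\ne e'$, the number of disagreements between $R_e$ and $R_{e'}$ within $V_e$ is binomial with mean at least $t/8$. It is below $t/16$ with probability at most $e^{-t/64}$. Also, $|A|>2t$ with probability at most $e^{-t/3}$.

Since $t\ge k/(4c_0)$, a union bound succeeds when $c_0$ is small. Fix an outcome in which $|A|\le2t$ and all pairwise distances are at least $t/16$.

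Release $B$ disjoint copies of $\Gamma$, padded with isolated vertices. In each copy, independently, the clean graph omits a uniform candidate $e$. Use vertex identifiers as features. In its first round, the teacher detects the missing neighbor at the endpoints of $e$. It relays the name of $e$ for the remaining $L-1$ rounds, reaching exactly $V_e$, and outputs $R_e$.

Fix one copy. By Markov's inequality, $S$ contains at most $k$ of its vertices in $A$ with probability at least $1/2$. Condition on such an $S$, on the other copies, and on the learner's randomness. The prediction on this copy, completed by the observed labels, takes at most $2^k$ values.

Each value is at distance less than $t/32$ from at most one $R_e$. With conditional probability at least $1/2$, the learner therefore makes at least $t/32$ test errors on the copy. Summing over copies gives risk at least

$$\frac{Bt}{128N}=\frac{Bk}{512m}.$$

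This has the required order. ∎
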